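\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\def\mE{\mathbb{E}}
\def\mP{\mathbb{P}}
\def\mR{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cL{\mathcal{L}}
\def\cJ{\mathcal{J}}
\def\cG{\mathcal{G}}
\def\cF{\mathcal{F}}

\begin{document}
\title{Limit laws for the final value of push-sum\\ under frequent transmission failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When messages are lost, agents running the \emph{push-sum} algorithm agree on a random convex combination of their measurements. We find the limiting distribution of this combination on large networks with a common, high failure probability $p$. Above an explicit value $p_c$, on any doubly stochastic networks whose largest link probability tends to zero, the ranked coefficients converge to a decorated Poisson--Dirichlet law that does not depend on the networks. This requires $\log(1-\alpha)/\log\alpha$ to be irrational, where $\alpha$ is the fraction sent in a message. For the remaining $\alpha$, including $1/2$, we identify the limit points up to a random log-periodic factor. In an explicit interval below $p_c$, for the complete graph and every $\alpha$, we show that the rescaled quadratic error converges to a stable law, and we find the exact order of its expectation.
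\end{abstract}

\section{Introduction}

The push-sum algorithm \cite{KDG,BBTTV} computes an average using one-way, asynchronous messages and two variables per node. It is exact because the sums of these variables are conserved, and a lost message breaks the conservation. Running sums repair this at the price of identifiers and memory for every link \cite{HVD}. Without such a repair the nodes still agree, but on a random convex combination $\sum_i\tau_ix_i(0)$ of the measurements.

Gerencs\'er and Hendrickx \cite{GH} proved this, described the law $\mu$ of $\tau$ implicitly by an invariance relation, and bounded the error for two nodes. Their simulations show an intricate law already for three nodes, and they asked how the relation could be made quantitative for larger networks. Subsequent work has determined the speed of agreement in terms of Lyapunov exponents \cite{GG,GS}. For standard consensus there are general bounds on the error \cite{FH}, but they use that the average is conserved in expectation by a linear iteration, whereas the output of push-sum is a ratio.

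In this paper we solve the invariance relation in the limit of large networks, for high failure probabilities. There are two regimes, separated by a value $p_c$. When half of the content of a node is sent in each message, $p_c=2\log2/(1+\log2)\approx0.819$.

Theorem~\ref{thm:pd} treats $p>p_c$, on arbitrary doubly stochastic networks of growing degree. The final value is then essentially determined by a bounded number of nodes. Their coefficients form clusters with Poisson--Dirichlet weights, and the geometry of the network leaves no trace in the limit. This needs an arithmetic condition on the fraction sent. When the condition fails, as it does for one half, the description holds up to a periodic factor which we do not determine. Theorem~\ref{thm:stable} treats the complete graph in an interval below $p_c$, which is $2/3<p<p_c$ for the fraction one half. The error then vanishes at an anomalous rate and has a stable limit law.

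The vector $\tau$ can be viewed as the stationary endpoint distribution of a directed polymer, and the closest earlier work is in that field. The value $p_c$ is the one given by the freezing criterion of Derrida and Spohn for trees \cite{DS}, which Cook and Derrida applied to sparse random matrices \cite{CD}. Comets, Moreno and Ram\'irez \cite{CMR} found the stationary law on the complete graph for stable edge weights, where the model is exactly solvable. Our second regime is analogous to the semi-pushed fronts predicted in \cite{BHK}. For a branching random walk started from one particle, the decorated Poisson limit is due to A\"id\'ekon and Madaule \cite{Ai,Ma}, see also \cite{BRV}.

These last results do not give Theorem~\ref{thm:pd}, because for push-sum time tends to infinity before the size of the network does. In this order one only obtains an invariant state of a branching system with infinitely many particles. Systems of this kind typically have whole families of invariant states \cite{RA,CGS}, and one has to decide which is selected, a problem solved for the hydrodynamic profile of the $N$-particle branching Brownian motion in \cite{BT}. We use a test function inequality, valid on every doubly stochastic network, to bound the tail of the ranked coefficients. We then find the limiting behavior of the branching system from every initial state with such a tail.

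Section~\ref{sec:alg} defines the algorithm and Section~\ref{sec:results} states the results. Section~\ref{sec:inv} derives the common tools from the invariance relation. The two theorems are proved in Sections~\ref{sec:pd} and~\ref{sec:stable}, and Section~\ref{sec:concl} lists what remains open.

\section{The push-sum algorithm on balanced networks}\label{sec:alg}

\begin{definition}
A \emph{balanced network} is an irreducible doubly stochastic $n\times n$ matrix $P$ with zero diagonal. Its \emph{degree} is $d=1/\max_{i,j}P_{ij}$.
\end{definition}

Every strongly connected digraph with all in- and out-degrees equal to $d$ gives an example. The complete graph has $P_{ij}=1/(n-1)$ for $i\ne j$.

\begin{definition}
Fix $\alpha,p\in(0,1)$, and write $a=1-\alpha$, $b=\alpha$, $q=1-p$. In \emph{push-sum with transmission failures}, node $i$ holds a value $x_i$, initially its measurement, and a weight $w_i$, initially $1$. At each step, independently, a pair $(i,j)$ is drawn with probability $P_{ij}/n$, and
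\[
(x_i,x_j)\leftarrow(ax_i,\;x_j+\chi bx_i),\qquad (w_i,w_j)\leftarrow(aw_i,\;w_j+\chi bw_i),
\]
where $\chi=1$ with probability $q$ and $\chi=0$ otherwise.
\end{definition}

Let $A_t$ be the matrix of step $t$. The rows of $A_t\cdots A_1$, normalized to sum to one, converge almost surely to a common vector $\tau$. This is shown in \cite{GH} for $\alpha=1/2$. For any $\alpha$ it follows from Birkhoff's contraction theorem, since a fixed word of steps with a strictly positive product occurs infinitely often. All the ratios $x_i/w_i$ therefore tend to
\[
x^*=\sum_i\tau_ix_i(0).
\]
Following \cite{GH}, we write $\mu$ for the law of $\tau$ and measure the error by
\[
R=n\,\mE\sum_i(\tau_i-1/n)^2=n\,\mE\sum_i\tau_i^2-1 .
\]
For i.i.d.\ measurements of variance one, $\sum_i(\tau_i-1/n)^2$ is the mean square error given the history of communications. Measurements are always independent of this history.

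A \emph{configuration} $X$ is a nonempty summable family of positive masses. We identify it with its decreasing rearrangement in $\ell^1$, and write $|X|$ for its total mass and $\langle f,X\rangle=\sum_{x\in X}f(x)$. Positive constants $c,C$ may depend on $\alpha$, $p$ and on fixed exponents or test functions, but never on the network.

\section{Results}\label{sec:results}

\subsection{The index}

Both regimes are governed by the convex function $\Phi(s)=a^s+qb^s-1$. Put
\[
p_0=\frac{2a}{1+a},\qquad p_c=\frac{-a\log a-b\log b}{b(1-\log b)} .
\]
Since $s\Phi'(s)-\Phi(s)$ increases from $-q$ to $1$, the ratio $\Phi(s)/s$ decreases to a unique minimum on $(0,\infty)$ and then increases to $0$. The minimizer is below $1$ exactly when $p>p_c$, and $\Phi(2)>2\Phi(1)$ exactly when $p>p_0$. We have $p_0<p_c<1$. Define the \emph{index} $\kappa$ as follows.
\begin{itemize}
\item For $p>p_c$, $\kappa\in(0,1)$ is the minimizer of $\Phi(s)/s$.
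\item For $p_0<p<p_c$, $\kappa\in(1,2)$ is the solution of $\Phi(\kappa)=\kappa\Phi(1)$.
\end{itemize}
For instance, with $\alpha=1/2$ we get $\kappa\approx1.43$ at $p=0.75$ and $\kappa\approx0.72$ at $p=0.9$. In both cases we set
\[
v=\Phi(\kappa)/\kappa<0,\qquad \psi(s)=\Phi(s)-sv .
\]
For $p>p_c$ the function $\psi$ is nonnegative and vanishes only at $\kappa$. For $p_0<p<p_c$ its zeros are $1$ and $\kappa$, and it is negative between them.

\begin{definition}
The \emph{branching system} $B_t$ starts from one particle of mass $1$. Independently for each particle, the mass grows continuously at relative rate $|v|$ and is multiplied by $a$ at rate $1$. At rate $q$ a particle of mass $x$ creates a child of mass $bx$ and keeps its own mass.

The \emph{spine walk} $S$ starts at $0$, has drift $|v|$, jumps by $\log a$ at rate $a^\kappa$, and jumps by $\log b$ at rate $qb^\kappa$. We call the latter \emph{birth jumps}.
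\end{definition}

Thus $\mE e^{\eta S_t}=e^{t\psi(\kappa+\eta)}$. The walk is centered for $p>p_c$, and has positive mean for $p_0<p<p_c$.

\subsection{The limit law above $p_c$}

We first describe one cluster of coefficients. Along $S$, place marks at the times of an independent Poisson process of rate $q$. To a birth jump at time $s$ attach the configuration $e^{-S_s}B_s$, and to a mark attach $be^{-S_s}B_s$, using a new independent copy of $B$ each time. Let $D_t$ consist of a unit mass and everything attached up to time $t$, and let $D=D_\infty$.

Let $V(z)$ be the expected number of successive record minima of $S$ in $[-z,0]$, counting the starting point. As $S$ is centered, $V(S_t+z)\mathbf 1\{\min_{[0,t]}S\ge-z\}$ is a martingale \cite{ChD}. Let $M_z$ be the finite measure having this density on the history up to time $t$, for every $t$. Up to a constant, it is the law of the construction when $S$ is conditioned to stay above $-z$ forever. The measures $M_z$ increase with $z$ to a measure $M$. We will see that $|D|<\infty$ $M$-almost everywhere and
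\begin{equation}\label{eq:Mfinite}
0<\int|D|^{\kappa-1}dM<\infty .
\end{equation}
A \emph{decoration} is a random configuration of mass one, distributed as $D/|D|$ under the probability measure proportional to $|D|^{\kappa-1}dM$.

Let $\Gamma$ be the closed subgroup of $\mR$ generated by $\log a$ and $\log b$. For a nonzero, locally finite, $\Gamma$-invariant measure $m$ on $\mR$, define a measure $N_m$ on configurations by
\[
N_m(F)=\iint e^{-\kappa y}\,|D|^{-1}F(e^yD)\,m(dy)\,dM ,
\]
and let $\Xi_m$ be the union of the configurations of a Poisson process with intensity $N_m$.

\begin{theorem}\label{thm:pd}
Let $p>p_c$, and take any sequence of balanced networks with $d\to\infty$.
\begin{enumerate}
\item[(a)] If $\log a/\log b$ is irrational, the ranked vector $\tau$ converges in distribution in $\ell^1$ to the configuration
\[
\tau^\infty=\bigcup_{k\ge1}\pi_k\bar D^{(k)} .
\]
Here $(\pi_k)$ has the Poisson--Dirichlet law $\mathrm{PD}(\kappa,0)$, and the $\bar D^{(k)}$ are i.i.d.\ decorations independent of it.
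\item[(b)] For every $\alpha$, the ranked vectors are tight in $\ell^1$, and every limit point is the law of $\Xi_m/|\Xi_m|$ for some random $\Gamma$-invariant measure $m$.
\end{enumerate}
\end{theorem}

Part (a) follows from (b). Indeed, when $\Gamma=\mR$ the measure $m$ is a multiple of Lebesgue measure. By the substitution $x=e^y|D|$, the clusters then have total masses of intensity $cx^{-1-\kappa}dx$ and independent decorations as shapes. The normalized points of this Poisson process have law $\mathrm{PD}(\kappa,0)$, for which $\mE\sum\pi_k^2=1-\kappa$ \cite{PY}. Convergence in $\ell^1$ immediately gives the following.

\begin{corollary}
In the setting of Theorem~\ref{thm:pd}(a),
\[
R/n\to(1-\kappa)\,\mE\sum_{x\in\bar D^{(1)}}x^2>0 .
\]
If the measurements are i.i.d.\ with a fixed integrable law, then $x^*$ converges in distribution to $\sum_i\tau_i^\infty x_i(0)$, a ratio of two jointly $\kappa$-stable variables.
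\end{corollary}

\subsection{The limit law below $p_c$}

\begin{theorem}\label{thm:stable}
Let $\alpha\in(0,1)$ and $p_0<p<p_c$. There is $c_*>0$ such that, on the complete graph, for every $s\ge0$,
\begin{equation}\label{eq:stable}
\lim_{n\to\infty}\mE\exp\Big(-s^2n^{2-2/\kappa}\sum_i\tau_i^2\Big)=e^{-c_*s^\kappa}.
\end{equation}
Moreover $cn^{2-\kappa}\le R\le Cn^{2-\kappa}$ for large $n$.
\end{theorem}

Since $n^{1-2/\kappa}\to0$, we may replace $\tau_i$ by $\tau_i-1/n$ in \eqref{eq:stable}. For i.i.d.\ Gaussian measurements with average $\bar x$, it follows that $n^{1-1/\kappa}(x^*-\bar x)$ converges to a symmetric $\kappa$-stable law. The quadratic error of a typical run has order $n^{2/\kappa-2}$, which is polynomially smaller than its mean, of order $n^{1-\kappa}$. In this regime $R$ is therefore dominated by rare runs.

\section{The invariance relation}\label{sec:inv}

\subsection{The adjoint chain}

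The normalized sum of the rows of $A_t\cdots A_1$ converges to $\tau$. This sum has the same law as $\mathbf 1^\top A_1\cdots A_t$, which is a Markov chain whose steps are
\begin{equation}\label{eq:adjoint}
u_i\leftarrow au_i+\chi bu_j .
\end{equation}
These steps are continuous after normalization, so $\mu$ is invariant for $u/|u|$. This is the invariance relation of \cite{GH}. From now on $u(t)$ runs in continuous time, with the pair $(i,j)$ used at rate $P_{ij}$, and starts from $u(0)=\tau$. We write $\cA$ for its generator and set
\[
\lambda=\mE\,(\cA\log|\cdot|)(\tau),\qquad\text{so that}\qquad\mE\log|u(t)|=\lambda t .
\]

\begin{lemma}\label{lm:lambda}
For $p>p_c$ we have $\lambda\le v$. For $p_0<p<p_c$ we have $\lambda\le v-c\,\mE\sum_i\tau_i^2$.
\end{lemma}

\begin{proof}
If $\kappa<1$, subadditivity and double stochasticity give $\cA\sum u_i^\kappa\le\Phi(\kappa)\sum u_i^\kappa$. Hence $\mE|u(t)|^\kappa\le ne^{\kappa vt}$, and Jensen's inequality applies. In the second case $\cA|u|=\Phi(1)|u|=v|u|$. If $\zeta$ is the relative change of $|u|$ in a step, then $\log(1+\zeta)\le\zeta$. For a failure $\zeta=-b\tau_i$, and $\log(1+\zeta)\le\zeta-\zeta^2/2$.
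\end{proof}

\subsection{A test function inequality}

Define
\[
\cL g(x)=g(ax)+qg(bx)-g(x)-vxg'(x),\qquad\text{so that}\qquad\cL x^s=\psi(s)x^s .
\]
Let $g$ be positive and $C^1$ on $(0,\infty)$, with $g(0)=0$. Suppose that its \emph{local exponent} $\theta(x)=xg'(x)/g(x)$ is nonincreasing and takes values in $[\eta,1]$, where $\eta>0$. Then $g$ is increasing and subadditive. Put $\hat g=\min(g,1)$ and
\begin{gather*}
\Pi(u)=\prod_i\frac1{1+g(u_i)},\qquad
r(x)=\frac1{1+g(x)}\left(\cL g(x)-\frac{(g(x)-g(ax))^2}{1+g(ax)}\right),\\
\Delta(x,y)=\min\big\{\hat g(x),\ \hat g(y),\ g(x)+g(y)-g(x+y)+g(x)g(y)\big\}.
\end{gather*}
The product $\Pi$ plays the role of the generating function in \cite{DS}, and $\Delta$ bounds the effect of two masses meeting at a node. We will use that
\begin{equation}\label{eq:dPi}
-s\frac{d}{ds}\Pi(su)=\Pi(su)\sum_i\frac{\theta g}{1+g}(su_i).
\end{equation}

\begin{lemma}\label{lm:test}
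Suppose that $\sum_{i,j}P_{ij}\Delta(ax_i,bx_j)\le\beta(Y+Y^2)$ for all $x\in\mR_+^n$, where $Y=\sum_i\hat g(x_i)$. Then
\[
v-\lambda+\mE\int_0^\infty\Pi(s\tau)\sum_ir(s\tau_i)\,\frac{ds}s\le\frac{6\beta}{\eta}.
\]
\end{lemma}

\begin{proof}
Let $\Lambda(u)=\int_0^\infty(\mathbf 1_{s<1}-\Pi(su))\,ds/s$. Then $\Lambda(u)-\log|u|$ is a bounded function of $u/|u|$, so invariance gives $\lambda=\mE\cA\Lambda(\tau)$. From \eqref{eq:adjoint},
\begin{align*}
-\frac{\cA\Pi(x)}{\Pi(x)}={}&\sum_i\frac{g(ax_i)-g(x_i)}{1+g(ax_i)}\\
&+q\sum_{i,j}P_{ij}\frac{1+g(x_i)}{1+g(ax_i)}\left(1-\frac{1+g(ax_i)}{1+g(ax_i+bx_j)}\right).
\end{align*}
In the second sum the fraction in front is at least $1$ and the bracket is nonnegative. Furthermore
\[
\frac{g(y)}{1+g(y)}-\left(1-\frac{1+g(x)}{1+g(x+y)}\right)=\frac{g(x)+g(y)-g(x+y)+g(x)g(y)}{(1+g(x+y))(1+g(y))}\le\Delta(x,y).
\]
The columns of $P$ sum to one and $g(bx)\le g(x)$, so
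\[
-\frac{\cA\Pi(x)}{\Pi(x)}\ge\sum_i\Big(r+v\frac{\theta g}{1+g}\Big)(x_i)-\beta(Y+Y^2).
\]
Take $x=s\tau$ and integrate against $\Pi(s\tau)\,ds/s$. By \eqref{eq:dPi}, the term containing $v$ integrates to $v$. For $Z=-\log\Pi(s\tau)$ we have $s\,dZ/ds\ge\eta Y/2$ and $Y\le2Z$. The integral of $Y+Y^2$ is thus at most $\frac2\eta\int_0^\infty e^{-Z}(1+2Z)\,dZ=6/\eta$.
\end{proof}

Two estimates help to bound $r$ from below. If $\theta$ is $\delta$-Lipschitz as a function of $\log x$ on $[\min(a,b)x,x]$, then
\begin{equation}\label{eq:slow}
\cL g(x)\ge\big(\psi(\theta(x))-C\delta\big)g(x).
\end{equation}
Also, since $g(ax)\ge a^{\theta(ax)}g(x)$, we always have
\begin{equation}\label{eq:quad}
\frac{(g(x)-g(ax))^2}{1+g(ax)}\le g(x)\min\{g(x),\,C\theta(ax)^2\}.
\end{equation}
The constants here do not depend on $g$.

\subsection{The spine formula}

The mean semigroup of $B_t$ has generator $\cL$. In particular $\mE\sum_{w\in B_t}w^s=e^{t\psi(s)}$, and $\sum_{w\in B_t}w^\kappa$ is a martingale. After biasing by this martingale, the logarithmic mass of a distinguished line of descent is the walk $S$, and its relatives evolve without bias \cite[Chapter 4]{Shi}. The line follows the child at birth jumps and the parent at marks. Reversing time along the line gives, for nonnegative $F$,
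\begin{equation}\label{eq:spine}
\mE\sum_{w\in B_t}F(w,B_t/w)=\mE\big[e^{-\kappa S_t}F(e^{S_t},D_t)\big].
\end{equation}

\section{Proof of the limit law above $p_c$}\label{sec:pd}

Throughout this section $p>p_c$.

\subsection{Limit points}

\begin{proposition}\label{prp:limit}
As $d\to\infty$, the ranked vectors $\tau$ are tight in $\ell^1$. Every limit point $X$ satisfies $\sum_{x\in X}x^\gamma<\infty$ almost surely for all $\gamma>\kappa$. If $X_t$ is the branching system started from $X$, then $X_t/|X_t|$ has the law of $X$.
\end{proposition}

\begin{proof}
Fix $\gamma\in(\kappa,1)$, a small $\eta<\kappa$, and parameters $0<\delta\le\eta$ and $L\ge1$. We define $g$ by $g(1)=\delta$ and the following local exponent. For $x\ge1$ it equals $\eta$. As $x$ decreases, it grows with slope $\delta$ in $\log(1/x)$ until it reaches $\gamma$ at a point $x_0$. It stays at $\gamma$ on $[x_0/L,x_0]$. Then it grows with slope $\delta$ up to $1$, where it remains. Note that $x_0$ and $g(x_0)$ do not depend on $L$.

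Since $\psi(0)=q>0$, \eqref{eq:slow} and \eqref{eq:quad} give $r\ge0$ on $[1,\infty)$ if $\eta$ was fixed small enough. On $(0,1]$ we have $g\le\delta$. As $\psi$ is nonnegative, and increasing on $[\kappa,1]$, we obtain everywhere
\[
r\ge\big(\psi(\gamma)\mathbf 1_{(0,x_0]}-C\delta\big)\frac{\theta g}{1+g},
\]
with $C$ independent of $\delta$ and $L$. The function $g$ is linear near zero, so $\Delta(x,y)\le C_{\delta,L}\,\hat g(x)\hat g(y)$. Lemma~\ref{lm:test} therefore applies with $\beta=C_{\delta,L}/d$. With Lemma~\ref{lm:lambda} and \eqref{eq:dPi} it gives
\[
\psi(\gamma)\,\mE[1-\Pi(x_0\tau)]\le C\delta+o(1).
\]
Now $\Pi(x_0\tau)\le1/(1+\sum_ig(x_0\tau_i))$, and $g(x_0y)\ge g(x_0)\min(y^\gamma,L^{1-\gamma}y)$ for $y\le1$. Hence, for every $L$,
\begin{equation}\label{eq:tight}
\limsup_{d\to\infty}\mP\Big(\sum_i\min(\tau_i^\gamma,L^{1-\gamma}\tau_i)\ge\frac1{g(x_0)}\Big)\le C\delta .
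\end{equation}
Outside this event the coordinates below $1/L$ have total mass at most $L^{\gamma-1}/g(x_0)$, and there are at most $L$ others. This proves tightness. Passing to a limit point in \eqref{eq:tight}, and then letting $L\to\infty$ and $\delta\to0$, proves the summability.

For the invariance, fix $t$ and $k$. By linearity $u=u'+u''$, where $u'$ starts from the $k$ largest coordinates of $\tau$. We have $\mE|u''(t)|\le\mE|u''(0)|$, which is uniformly small for large $k$. While $u'$ has $j$ nonzero coordinates, pairs with both ends in its support are used at rate at most $j^2/d$. Through the other pairs, each nonzero coordinate $x$ is multiplied by $a$ at rate $1-O(j/d)$ and creates a new coordinate $bx$ at rate $q-O(j/d)$. Thus $e^{-vt}u'(t)$ can be coupled with the branching system so that they agree with probability tending to one. Let $d\to\infty$ and then $k\to\infty$.
\end{proof}

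\subsection{The descendants of a small particle}

We use four published facts about the centered walk $S$ and the system $B$.
\begin{enumerate}
\item[(F1)] The ballot theorem \cite{Ta}: $\mP(S>0\text{ on }(0,t]\mid S_t)=(S_t)_+/(|v|t)$.
\item[(F2)] For $z,j\ge0$, we have
\[
\mP\big(\min\nolimits_{[0,t]}S\ge-z,\ S_t+z\in[j,j+1]\big)\le C(1+z)(1+j)(1+t)^{-3/2},
\]
and the same holds for $-S$ \cite[Appendix A]{Shi}.
\item[(F3)] The local limit theorem \cite{St}: $S_t$ gives mass at most $Ct^{-1/2}$ to any unit interval. Within a bounded distance of the mean, its law multiplied by $\sqrt{2\pi\operatorname{Var}S_t}$ is vaguely asymptotic to the uniform measure of average density one on $|v|t+\Gamma$. This is uniform under small changes of the two jump rates.
\item[(F4)] The largest mass in $B_t$ is $t^{-3/(2\kappa)+o(1)}$ in probability \cite{HS}. In particular $\mP(|B_t|\ge t^{-K})\to1$ for $K=2/\kappa$.
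\end{enumerate}
Facts (F2) and (F4) are published for integer times, and extend to real times by conditioning on the last fraction of a step.

Let $f$ be continuous with $cx\le f(x)\le Cx$, and put $F_f(X)=1-e^{-\langle f,X\rangle}$.

\begin{proposition}\label{prp:small}
Write $\ell=\log(1/x)$, and let $m=m_{t,x}$ be the uniform measure of average density one on $|v|t-\ell+\Gamma$. There are numbers $G(t,x)>0$, independent of $f$, such that
\[
\mE F_f(xB_t)=G(t,x)\big(N_m(F_f)+o(1)\big)
\]
whenever $t\to\infty$ and $t^{1/5}\le\ell=o(t)$. Moreover \eqref{eq:Mfinite} holds, and $N_m(F_f)$ is bounded above and below uniformly in $t,x$.
\end{proposition}

\begin{proof}
Weighting each particle by its share of the total mass, \eqref{eq:spine} gives
\[
\mE F_f(xB_t)=x^\kappa\,\mE H(S_t-\ell,D_t),\qquad H(y,D)=e^{-\kappa y}F_f(e^yD)/|D| .
\]
Let $\gamma=\min(\kappa,1-\kappa)/2$ and $k(y)=e^{-\gamma|y|}$. For configurations $D\subset D'$ with $|D|\ge1$,
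\begin{equation}\label{eq:H}
H(y,D)\le Ck(y)|D|^{-\gamma},\qquad|H(y,D')-H(y,D)|\le Ck(y)\min(1,|D'|-|D|).
\end{equation}
These follow from $F_f(e^yD)\le C\min(1,e^y|D|)$ and $F_f(e^yD')-F_f(e^yD)\le Ce^{y-ce^y}(|D'|-|D|)$.

Choose $\eta>0$ with $t\psi'(\kappa+\eta)=\ell$, so that $\eta\to0$, and put
\[
J=e^{t\psi(\kappa+\eta)-\eta\ell},\qquad\cJ=\ell\,t^{-3/2}J .
\]
We will split paths at their minimum. The piece after the minimum is a free path restricted to stay above its starting point. The piece before it is distributed according to the measure $U$, the sum of the laws of $S$ stopped at its successive record minima. The empty path has $U$-mass one, and $U(\text{depth}\le z)=V(z)$. Records occur at jumps, so time reversal and (F2) for $-S$ give, for $s>0$,
\begin{equation}\label{eq:U}
U(\text{duration}\in ds,\ \text{depth}\in[j,j+1])\le C(1+j)(1+s)^{-3/2}ds .
\end{equation}
For a minimum $-z$ at time $s$, the last piece has weight
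\[
\nu_s(z)=\mE\big[k(S_{t-s}-z-\ell);\ S>0\text{ on }(0,t-s]\big].
\]
Note that $\nu_s(z')\le e^{\gamma|z-z'|}\nu_s(z)$.

\medskip\noindent{\bf Claim 1.} \emph{Let $z\ge0$. Then $\nu_s(z)\le C(1+z)\cJ$ for $s\le t/2$, and for $0\le r\le t$,}
\[
\int_r^t(1+s)^{-4/3}\nu_s(z)\,ds\le C(1+z)(1+r)^{-1/30}\cJ .
\]

Tilting by $e^{\eta S}$, and using (F3) and $\psi\ge0$, gives
\[
\mP(S_{t-s}-\ell\in[y,y+1])\le CJe^{-\eta y}t^{-1/2}\qquad(s\le t/2).
\]
Together with (F1) and $\eta\le\gamma/2$, this proves the first bound. Under time reversal, staying positive becomes being at the running maximum, and at such times the maximum grows at speed $|v|$. By Doob's inequality,
\[
\int_0^t\nu_s(z)\,ds=\frac1{|v|}\int_0^\infty k(y-z-\ell)\,\mP\big(\max\nolimits_{[0,t]}S\ge y\big)\,dy\le CJ .
\]
So the times $s>t/2$ contribute at most $Ct^{-4/3}J\le Ct^{-1/30}\cJ$. The first bound handles the other times.

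\medskip\noindent{\bf Claim 2.} \emph{For $z_0\ge0$,}
\[
\mE\big[H(S_t-\ell,D_t);\ \min\nolimits_{[0,t]}S<-z_0\big]\le\big(Ce^{-cz_0}+o(1)\big)\cJ .
\]

The event $S_t<0$ contributes at most $Ce^{-\gamma\ell}=o(\cJ)$. Otherwise, let the minimum be $-z$, attained at time $s$. The walk rises at speed at most $|v|$, so it stays below $-z/2$ on $[s,s+z/(2|v|)]$, and this interval lies in $[0,t]$. By (F4), each mark in it has probability at least $1/2$ to carry a mass of at least $ce^{z/2}(1+s+z)^{-K}$. The marks are independent of $S$, so
\[
\mE\big[|D_t|^{-\gamma}\mid S\big]\le\min\{1,\,C(1+s)^Ke^{-cz}\}\le C(1+s)^{1/6}e^{-c'z}.
\]
By \eqref{eq:H}, \eqref{eq:U} and Claim 1, the contribution is at most $C\cJ\sum_{j\ge\lfloor z_0\rfloor}(1+j)^2e^{-c'j}$.

\medskip\noindent{\bf Claim 3.} \emph{For fixed $z_0$ and all $r\le t$,}
\[
\mE\big[|H(S_t-\ell,D_t)-H(S_t-\ell,D_r)|;\ \min\nolimits_{[0,t]}S\ge-z_0\big]\le C_{z_0}(1+r)^{-1/30}\cJ .
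\]

We have $\mE|B_s|^\kappa\le1$. Given $S$ and the marks, the mean of $\min(1,|D_t|-|D_r|)$ is therefore at most $\sum e^{-\kappa S_s}$, summed over the birth jumps and marks $s\in(r,t]$. By (F2), those with $S_s+z_0\in[j,j+1]$ and no earlier visit below $-z_0$ have intensity at most $C_{z_0}(1+j)(1+s)^{-3/2}ds$. Split the path after $s$ at its minimum, whose depth is at most $j+1$. Convolving with \eqref{eq:U}, the time $s'>r$ of this minimum has intensity at most $C_{z_0}(1+j)^3(1+s')^{-3/2}ds'$. Also $|S_{s'}|\le z_0+j+1$. The expectation is thus bounded by
\[
C_{z_0}\sum_{j\ge0}(1+j)^3e^{-(\kappa-\gamma)j}\int_r^t(1+s')^{-3/2}\nu_{s'}(0)\,ds',
\]
and Claim 1 applies.

\medskip\noindent{\bf Claim 4.} \emph{For fixed $r$ and $z_0$, with $c_1=|v|^{-1}(2\pi\psi''(\kappa))^{-1/2}$,}
\[
\mE\big[H(S_t-\ell,D_r);\ \min\nolimits_{[0,t]}S\ge-z_0\big]=c_1\cJ\Big(\iint H(y,D_r)\,m(dy)\,dM_{z_0}+o(1)\Big).
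\]

Condition on the history up to time $r$, on which $-z_0\le S\le|v|r$, and split the rest of the path at its minimum. The admissible middle pieces have total $U$-mass $V(S_r+z_0)$. By \eqref{eq:U} and Claim 1, those longer than $r'$ contribute at most $C_{r,z_0}(1+r')^{-1/30}\cJ$. For a fixed middle piece and bounded $S_t-\ell$, the last piece gives a factor $(1+o(1))\ell/(|v|t)$ by (F1). Tilting gives a factor $(1+o(1))J$, and (F3) gives the measure $(2\pi\psi''(\kappa)t)^{-1/2}m$ for $S_t-\ell$. The function $H(\cdot,D_r)$ is continuous and at most $Ck$, so the bounds in the proof of Claim 1 justify dominated convergence.

\medskip
By \eqref{eq:U}, $V$ grows at most polynomially. Then (F2) shows that the sum of $e^{-\kappa S_s}$ over all birth jumps and marks is $M_{z_0}$-integrable. Hence $|D|<\infty$ almost everywhere, and by \eqref{eq:H} we can let $r\to\infty$ in Claims 3 and 4. Claims 1 and 2 give $\mE H(S_t-\ell,D_t)\le C\cJ$, so $\iint H(y,D)\,m(dy)\,dM_{z_0}$ is bounded uniformly in $z_0$. The inner integral is comparable to $|D|^{\kappa-1}$, uniformly in the coset carrying $m$. This proves \eqref{eq:Mfinite} and the bounds on $N_m(F_f)$. Finally let $z_0\to\infty$, and take $G(t,x)=c_1x^\kappa\cJ$.
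\end{proof}

\subsection{Identification of the limit}

We now cut the genealogy at a depth where every particle is small. The idea that a front is determined by what happens at a small polynomial distance from it is also used in \cite{NRR}.

\begin{proof}[Proof of Theorem~\ref{thm:pd}]
Let $X$ be a limit point as in Proposition~\ref{prp:limit}. We condition on $X$, let $T\to\infty$ and put $L=T^{1/4}$. Stop each line of descent when its mass is first at most $e^{-L}$, possibly at time zero. Let $\cF$ be the information on the particles stopped by time $T/2$. Denote their masses by $z_j$ and their stopping times by $T-t_j$, so that $t_j\in[T/2,T]$.

By the summability of $X$, the sum $\Sigma$ of $x^\kappa$ over the initial masses $x>e^{-L}$ is at most $e^{o(L)}$. By Doob's inequality, these particles have a descendant of mass $e^L$ or more with probability at most $\Sigma e^{-\kappa L}\to0$. A centered walk leaves an interval of length $2L$ within time $CL^2$ with probability at least $1/2$. By \eqref{eq:spine}, the expected number of lines staying in $(e^{-L},e^L)$ up to time $T/2$ is therefore at most $C\Sigma e^{\kappa L-cT/L^2}\to0$. So with probability tending to one, every line is stopped by time $T/2$, and $X_T$ equals
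\[
X'=\bigcup_jz_jB^{(j)}_{t_j},
\]
where the $B^{(j)}$ are independent copies of $B$ given $\cF$. For every $\gamma>\kappa$ and large $T$, optional stopping gives
\begin{equation}\label{eq:line}
\mE\sum_jz_j^\gamma\le e^{-(\gamma-\kappa)L}\Sigma+\sum_{x\in X,\ x\le e^{-L}}x^\gamma\le e^{-(\gamma-\kappa)L/2}.
\end{equation}

Choose the $\cF$-measurable scale $\rho$ so that $\mE[e^{-\rho|X'|}\mid\cF]=e^{-1}$. By (F4), applied to one initial particle, $\rho\le T^{K+1}$ with probability tending to one. On this event the masses $x_j=\rho z_j$ satisfy $\log(1/x_j)\ge t_j^{1/5}$ for large $T$. By \eqref{eq:line}, $\sum_jx_j^\gamma\to0$ in probability for every $\gamma>\kappa$. Since $\mE F_f(xB_t)\le Cx^\kappa$, all terms in the following sum are uniformly small, and
\[
-\log\mE\big[e^{-\langle f,\rho X'\rangle}\mid\cF\big]=(1+o(1))\sum_j\mE\big[F_f(x_jB^{(j)}_{t_j})\mid\cF\big].
\]

Fix $\delta>0$. As $\psi(\kappa+\eta)=O(\eta^2)$, there is $\eta\in(0,1-\kappa)$ with $\psi(\kappa+\eta)\le\eta\delta/2$. If $\log(1/x)>\delta t$, then
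\[
\mE F_f(xB_t)\le Cx^{\kappa+\eta}e^{t\psi(\kappa+\eta)}\le Cx^{\kappa+\eta/2}.
\]
So the terms with $\log(1/x_j)>\delta t_j$ have a sum tending to zero in probability. This remains true, for all $f$, if $\delta$ tends to zero slowly enough with $T$. Proposition~\ref{prp:small} applies uniformly to the other terms. Let $m_T$ be the sum of $G(t_j,x_j)m_{t_j,x_j}$ over them. It is a $\Gamma$-invariant measure that does not depend on $f$. Taking $f(x)=x$ gives $N_{m_T}(F_f)\to1$, so the average density of $m_T$ is bounded above and below with probability tending to one. For every $f$ we then get
\[
\mE\big[e^{-\langle f,\rho X'\rangle}\mid\cF\big]=e^{-N_{m_T}(F_f)}+o(1)\quad\text{in probability.}
\]

Now remove the conditioning on $X$. Along a subsequence, $m_T$ converges in distribution to a nonzero $\Gamma$-invariant random measure $m$. By \eqref{eq:Mfinite} and dominated convergence, $N_m(F_f)$ is continuous in $m$. Hence
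\[
\mE e^{-\langle f,\rho X_T\rangle}\to\mE e^{-\langle f,\Xi_m\rangle}.
\]
Take $f(x)=xh(x)$, with $h$ positive and continuous on $[0,\infty]$. This shows that the random finite measures $\sum_{x\in\rho X_T}x\delta_x$ converge in distribution to $\sum_{x\in\Xi_m}x\delta_x$, which is equivalent to convergence of the configurations in $\ell^1$. Thus $X_T/|X_T|$ converges in distribution to $\Xi_m/|\Xi_m|$. It has the law of $X$ for every $T$, which proves (b), and hence (a).
\end{proof}

\section{Proof of the limit law below $p_c$}\label{sec:stable}

In this section $p_0<p<p_c$ and the network is complete.

\subsection{Moments and typical coefficients}

\begin{lemma}\label{lm:moments}
We have $\mE\sum_i\tau_i^2\le Cn^{1-\kappa}$, and $\mE(n\tau_1)^\gamma\le C$ for every fixed $\gamma\in(1,\kappa)$.
\end{lemma}

\begin{proof}
Fix $\gamma\in(1,\kappa]$ and let $g(x)=\rho(x-x^\gamma+x^2)$ on $(0,x_1]$. Take $x_1$ so small that $\theta$ is decreasing and lies in $(1/2,1)$ there. On this interval
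\[
\cL g=\rho\big(|\psi(\gamma)|x^\gamma+\psi(2)x^2\big)>0 .
\]
Beyond $x_1$, let $\theta$ decrease with slope $\delta$ in $\log x$ until it reaches a small $\eta$, and then stay constant.

For small $\delta$ we have $\cL g\ge cg$ on $[x_1,\infty)$. Indeed, $g(ax)/g(x)$ and $g(bx)/g(x)$ are nondecreasing, so up to $x_1/\min(a,b)$ the ratio $\cL g/g$ is at least its value at $x_1$ minus $C\delta$. For larger $x$ we use \eqref{eq:slow}, as $\psi>0$ on $[0,\theta(x_1)]$. By \eqref{eq:quad}, choosing $\eta$ small makes $r\ge0$ for all large $x$. Choosing $\rho$ small then makes $r\ge0$ everywhere, and $r\ge c|\psi(\gamma)|x^\gamma$ on $(0,x_1]$.

The inequality $(x+y)^\gamma\le x^\gamma+y^\gamma+2(xy)^{\gamma/2}$ gives $\Delta(x,y)\le C(\hat g(x)\hat g(y))^{\gamma/2}$ when $x+y\le x_1$. Otherwise one of $\hat g(x),\hat g(y)$ is bounded below, and the same bound holds. By H\"older's inequality, Lemma~\ref{lm:test} applies with $\beta=Cn^{1-\gamma}$. Keep only $s\in[x_1/2,x_1]$, where $\Pi(s\tau)\ge c$, and use Lemma~\ref{lm:lambda}. We get
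\[
\mE\sum_i\tau_i^2+|\psi(\gamma)|\,\mE\sum_i\tau_i^\gamma\le Cn^{1-\gamma},
\]
which contains both statements.
\end{proof}

From now on fix $\gamma\in(1,\kappa)$. Put $W_t=e^{-vt}|u(t)|$ and $y(t)=ne^{-vt}u(t)$, so that $y(t)/W_t$ has the law of $n\tau$. The process $W$ is a martingale, and its predictable quadratic variation grows at rate at most $CW_t^2\sum_i(u_i/|u|)^2$. Stop it when it exceeds $2$. Lemma~\ref{lm:moments} and Doob's inequality then give, for $T=O(\log n)$,
\begin{equation}\label{eq:W}
\sup_{t\le T}|W_t-1|\to0\quad\text{in probability.}
\end{equation}

\begin{lemma}\label{lm:lln}
The empirical distribution of $n\tau_1,\dots,n\tau_n$ converges in probability to a deterministic law. A variable $\xi$ with this law satisfies $\mE\xi=1$ and $\mE\xi^\gamma<\infty$.
\end{lemma}

\begin{proof}
Let $L_t(s)=n^{-1}\sum_ie^{-snu_i(t)}$. Its drift is $L_t(as)(p+qL_t(bs))-L_t(s)+O(1/n)$, and its martingale part has variance $O(t/n)$. Take independent systems of sizes $n$ and $n'$, and let $\delta_t(s)=\limsup_{n,n'\to\infty}\mE|L_t(s)-L'_t(s)|$. Then
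\[
\delta_t(s)\le e^{-t}\delta_0(s)+\int_0^te^{-(t-r)}\big(\delta_r(as)+q\delta_r(bs)\big)\,dr .
\]
Invariance and \eqref{eq:W} give $\delta_t(s)=\delta_0(e^{vt}s)$. At time zero both empirical laws have mean one, and $0\le e^{-z}-1+z\le z^\gamma$. By Lemma~\ref{lm:moments}, $\bar\delta=\sup_s\delta_0(s)/s^\gamma$ is therefore finite. Divide the displayed inequality by $s^\gamma$, take suprema and differentiate at $t=0$. This gives $\bar\delta\gamma v\le\bar\delta\Phi(\gamma)$. Since $\psi(\gamma)<0$, we conclude that $\bar\delta=0$. By independence of the two systems, each $L_0(s)$ converges in $L^1$ to a constant. The moment bound gives the remaining assertions.
\end{proof}

With $\xi'$ an independent copy of $\xi$, put
\[
c_2=q\,\mE\big[(a\xi+b\xi')^\kappa-(a\xi)^\kappa-(b\xi')^\kappa\big].
\]
This is positive, and it is finite because the bracket is at most $2(\xi\xi')^{\kappa/2}$.

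\subsection{Large coefficients}

Let $h_t(x)=1-\mE\exp(-x^2\sum_{w\in B_t}w^2)$. Conditioning on the first event gives
\begin{equation}\label{eq:kpp}
\partial_th_t(x)=\cL h_t(x)-qh_t(x)h_t(bx).
\end{equation}
We also have $0\le xh_t'(x)\le2h_t(x)$, and $h_t(x)\le x^se^{t\psi(s)}$ for $0<s\le2$. The next lemma is an implicit renewal argument in the manner of Goldie \cite{Go}.

\begin{lemma}\label{lm:renewal}
The function $I(x)=\int_0^\infty h_t(x)\,dt$ satisfies $I(x)\le Cx^\kappa$, and $I(x)/x^\kappa\to c_3>0$ as $x\to0$.
\end{lemma}

\begin{proof}
The walk $S$ is now transient, crosses levels upward at speed $|v|$, and hits every positive level. Its expected occupation density $\phi$ is therefore equal to a constant $\bar\phi\in(0,\infty)$ on $(0,\infty)$, and is at most $\bar\phi$ elsewhere. By \eqref{eq:spine}, for $k\ge0$,
\[
\cG k(x):=\int_0^\infty\mE\langle k,xB_t\rangle\,dt=x^\kappa\int_0^\infty k(z)z^{-\kappa-1}\phi(\log(z/x))\,dz .
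\]
So $\cG k(x)/x^\kappa$ is bounded by $\bar\phi\int k(z)z^{-\kappa-1}dz$, and tends to this value as $x\to0$. The value is finite for $k=h_0$, because $\kappa<2$. Duhamel's formula for \eqref{eq:kpp} gives $I=\cG h_0-\cG k_0$, where $k_0(x)=q\int_0^\infty h_t(x)h_t(bx)\,dt$. This proves the bound and the existence of $c_3$.

To see that $c_3>0$, replace the initial condition by $\delta h_0$, with $\delta<1$. The solution $1-\mE\prod_{w\in B_t}(1-\delta h_0(xw))$ is smaller than $h_t$, and at most $\min(1,\delta x^\kappa)$. Its time integral is at most $\delta\cG h_0\le C\delta\min(x^\kappa,x^\gamma)$. By dominated convergence, the corresponding $k_0$ has $\int k_0(z)z^{-\kappa-1}dz=o(\delta)$. Hence $c_3\ge c\delta-o(\delta)>0$ for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Fix $s>0$ and let $\varepsilon=sn^{-1/\kappa}$. Take $T=C\log n$ with $C$ so large that $n\varepsilon^\gamma e^{T\psi(\gamma)}\to0$. Consider
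\[
Z_t=\prod_i\big(1-h_{T-t}(\varepsilon y_i(t))\big).
\]
Then $Z_T=\exp(-\varepsilon^2\sum_iy_i(T)^2)$, and $\mE Z_0\to1$ by Lemma~\ref{lm:moments}. Define
\begin{align*}
Q_t(y,y')&=q\big[h_t(\varepsilon ay+\varepsilon by')-h_t(\varepsilon ay)-h_t(\varepsilon by')\big],\\
Q'_t(y,y')&=q\,h_t(\varepsilon y)\big[h_t(\varepsilon ay+\varepsilon by')-h_t(\varepsilon ay)\big].
\end{align*}
By \eqref{eq:adjoint} and \eqref{eq:kpp}, the drift of $Z_t$ is
\begin{equation}\label{eq:drift}
-\sum_{i,j}P_{ij}\Big(Z_t\,Q_{T-t}(y_i,y_j)+Z_t^{(i)}\,Q'_{T-t}(y_i,y_j)\Big),
\end{equation}
where $Z_t^{(i)}\le1$ is the product without its $i$th factor. By \eqref{eq:W}, there are $\delta_n\to0$ such that the first time $\sigma$ at which $|W_t-1|>\delta_n$ satisfies $\mP(\sigma\le T)\to0$. Put $\bar Q_t=n\,\mE Q_t(\xi,\xi')$.

\medskip\noindent{\bf Claim.} \emph{We have $\int_0^\infty|\bar Q_t|\,dt\le C$, and}
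\[
\mE\int_0^{T\wedge\sigma}\Big(\Big|\sum_{i,j}P_{ij}Q_{T-t}(y_i,y_j)-\bar Q_{T-t}\Big|+\sum_{i,j}P_{ij}Q'_{T-t}(y_i,y_j)\Big)dt\to0 .
\]

Let $y_-\le y_+$ be the two arguments in increasing order. From $0\le xh_t'\le2h_t$ we get
\[
|Q_t|+Q'_t\le C\Big(h_t(\varepsilon y_-)+\frac{y_-}{y_+}h_t(\varepsilon y_+)\Big).
\]
By Lemma~\ref{lm:renewal}, $n$ times the time integral of this bound is at most $C(y_-y_+)^{\kappa/2}$. This gives the first assertion. Before time $\sigma$, the bound changes by at most a constant factor when $y(t)$ is replaced by $y(t)/W_t$, whose law does not depend on $t$. By exchangeability $\mE[n^2\tau_1\tau_2]\le2$ and $\mE[n\tau_1]=1$. As $\kappa<2$, the pairs outside $[1/L,L]^2$ therefore contribute an amount that tends to zero as $L\to\infty$, uniformly in $n$. The same holds for $(\xi,\xi')$, and we remove these pairs with a continuous cutoff.

On any compact subset of $(0,\infty)^2$, the functions $Q_t/h_t(\varepsilon)$ are bounded and Lipschitz uniformly in $t$ and $n$, and $Q'_t/h_t(\varepsilon)\le C\varepsilon^\kappa$. By Lemma~\ref{lm:lln} and $\delta_n\to0$, the remaining integrand has expectation $o(1)\,nh_{T-t}(\varepsilon)$, uniformly in $t$. Its integral is at most $o(1)\,nI(\varepsilon)\to0$. This proves the claim.

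\medskip
By \eqref{eq:drift} and the claim, $z(t)=\mE Z_{t\wedge\sigma}$ solves $z'=-\bar Q_{T-t}z$ up to an error tending to zero in $L^1[0,T]$. Therefore
\[
\mE Z_T=\exp\Big(-\int_0^T\bar Q_t\,dt\Big)+o(1).
\]
The choice of $T$ gives $\int_T^\infty|\bar Q_t|\,dt\to0$. By Lemma~\ref{lm:renewal} and dominated convergence, $\int_0^\infty\bar Q_t\,dt\to c_2c_3s^\kappa$. Together with \eqref{eq:W}, this proves \eqref{eq:stable} with $c_*=c_2c_3$.

The upper bound on $R$ is in Lemma~\ref{lm:moments}. For the lower bound we apply invariance to $\Sigma=\sum_i\tau_i^\kappa$. Suppose a step on the pair $(i,j)$ changes $\sum u_i^\kappa$ by $\omega$ and $|u|=1$ by $\zeta$. After normalization, $\Sigma$ becomes
\[
(\Sigma+\omega)(1+\zeta)^{-\kappa}\ge\Sigma+\omega-\kappa\zeta\Sigma-C(\tau_i^2+\tau_j^2).
\]
Sum over all steps with their rates and take expectations. The terms proportional to $\Sigma$ cancel because $\Phi(\kappa)=\kappa\Phi(1)$, and we are left with
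\[
q\,\mE\sum_{i,j}P_{ij}\big[(a\tau_i+b\tau_j)^\kappa-(a\tau_i)^\kappa-(b\tau_j)^\kappa\big]\le C\,\mE\sum_i\tau_i^2 .
\]
By Lemma~\ref{lm:lln} and Fatou's lemma, the left side is at least $(c_2+o(1))n^{1-\kappa}$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have obtained limit laws for the outcome of push-sum on large networks with frequent failures. One index, computed from $\alpha$ and $p$, describes both regimes. Below $p_c$ it is the index of the stable fluctuations on the complete graph. Above $p_c$ it is the parameter of the Poisson--Dirichlet weights on all balanced networks of growing degree, subject to the arithmetic condition.

Three questions remain. First, when $\log(1-\alpha)/\log\alpha$ is rational, as for $\alpha=1/2$, we have not determined the law of the periodic measure $m$ in Theorem~\ref{thm:pd}(b). The branching system preserves the relative positions of logarithmic masses modulo $\Gamma$, so this law should depend on the rare meetings that our limit neglects. Second, the boundary values $p_0$ and $p_c$ are not covered. Third, Theorem~\ref{thm:stable} is proved only for the complete graph, and it would be useful to know how much expansion a sparser network needs to share its stable law.

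\end{document}
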